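# Crowding and Optimal Coordination in the Multi-Choice Minority Game with Perceptrons of Limited Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minority game with $K\ge3$ choices, played by $N$ Potts perceptrons on random histories of length $M$, is optimized over the weights. Each weight carries an independent Gaussian error, and its nominal value is at most $M^{o(1)}$ times the size of this error. The smallest volatility per player is proved to be of order $1+N/M^4$ for $K=3$ and $1+N/M^3$ for every $K\ge4$. Below this crowding threshold, for $N=M^\gamma$ with noninteger $\gamma$, its limit is found exactly, assuming for $K\ge4$ that negative overlaps between players vanish asymptotically. The limit equals the value of the known symmetric solution for $\gamma<1$ and is strictly smaller for $\gamma>1$. For $K=3$ the gain over random play rises from 2.16 to 4.74.

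## I. INTRODUCTION

In the standard minority game, coordination breaks down when the players are too many for the available information [1]. Players equipped with perceptrons have appeared to escape this crowding. For two choices, Metzler, Kinzel and Kanter [2] found that a shorter memory even helps, and they attributed crowding to the use of quenched strategies.

Ein-Dor, Metzler, Kanter and Kinzel [3] extended the perceptron game to $K$ choices (see also [4]). For $M>N$ they calculated the fluctuations when the weight vectors form a regular simplex, which they identified as the optimal symmetric arrangement. Their score does not depend on $M$. For $M<N$ they reported better results in simulations, without a theory. Chow and Chau [5] later found a crowded phase in a different multi-choice game, and noted that no transition had been seen in the perceptron model.

Here we determine how much can be gained for $M<N$, and where the gain ends, for weights of limited precision. The end is caused by an effect which is absent for two choices. A state which happens to be frequent in the history receives a broader field, and is therefore more often the largest. The population can cancel this bias to second order, or to third order if $K=3$, but no further.

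Several tools come from elsewhere. Random errors are used as in smoothed analysis [6]. The rank argument of Section V goes back to Rao and Welch [7], and staircases of Hermite tails are known for random-feature regression [8]. The construction combines BCH codes, as used in [9], with Alon's Cayley graphs without short odd cycles [10].

Section II defines the game and states the results. Section III analyzes the bias, and Section IV deduces the crowding bound. Section V gives the lower bound below the threshold. Section VI constructs weights which reach both bounds, and Section VII lists what remains open.

## II. THE MODEL

The input $x$ is uniform on $\{1,\dots,K\}^M$, as in the calculations of [3]. Player $i$ selects the state $\rho$ with the largest field
$$h_{i\rho}=\sum_j w_{ij}\delta_{x_j,\rho},$$
with ties resolved in any fixed order. Let $E\subset\mathbb R^K$ be the space of vectors with zero sum, and put
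$$G(u)=e_{\arg\max u}-\mathbf 1/K\in E,\qquad F_i=G(h_i),\qquad \epsilon=N^{-1/2}\sum_iF_i .$$
Thus $\epsilon_\rho=(N_\rho-N/K)/\sqrt N$, where $N_\rho$ is the occupancy of state $\rho$. The volatility $V=\langle|\epsilon|^2\rangle$ is $K\langle\epsilon^2\rangle$ in the notation of [3]. It controls the deficit of the minority, since
$$\frac{V}{K(K-1)}\le\langle\epsilon_{\min}^2\rangle\le V .$$

Throughout, $K\ge3$ is fixed, $M\to\infty$, and $c,C$ are positive constants. The weights have *limited precision* if, up to a common scale,
$$w_{ij}=w^0_{ij}+g_{ij},\qquad \max_{i,j}|w^0_{ij}|\le M^{o(1)} .\tag{1}$$
The design $w^0$ is otherwise arbitrary and may be random. The errors $g_{ij}$ are standard Gaussians, independent of each other and of the design. Averages include the randomness of the weights.

We write $R_{ii'}$ for the overlap of two normalized weight vectors, and $\delta=\max_{i,j}w_{ij}^2/|w_i|^2$. For $N$ polynomial in $M$, Eq. (1) gives $\delta=M^{-1+o(1)}$ with probability tending to one.

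For a standard Gaussian vector $\xi$, define
$$\Psi(u)=\langle G(u+\xi)\rangle,\quad H_d=\nabla^d\Psi(0),\quad a_d=\frac{|H_d|^2}{d!},\quad v_t=\sum_{d\ge2t}a_d .$$
Then $1/K+\sum_{d\ge1} a_dR^d$ is the probability that two Gaussian fields with correlation $R$ select the same state [11]. Random play has $V=1-1/K$, and the simplex value of [3] is $v_1$.

Every $a_d$ with $d\ge1$ is positive. Indeed, $\partial_2\Psi_1(0)<0$ and $\partial_2\partial_3\Psi_1(0)>0$. Also, scale invariance of $G$ gives $\nabla^2\Psi=-u\cdot\nabla\Psi$, so that $H_d\ne0$ implies $H_{d+2}\ne0$.

Set $\kappa=4$ for $K=3$ and $\kappa=3$ for $K\ge4$. The results are as follows, with $t\ge1$ a fixed integer.

**(a) Crowding.** For any $N$ and all large $M$, weights of limited precision obey $V\ge cN/M^\kappa$. Some such weights achieve $V\le C(1+N/M^\kappa)$. The constants depend only on $K$.

**(b) Lower bound below the threshold.** Any deterministic weights with $N\delta^t\to0$ obey $\liminf V\ge\sum_{k\ge t}a_{2k}>0$. If $K=3$, or if $\min R_{ii'}\ge-o(1)$, then $\liminf V\ge v_t$.

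**(c) Construction.** If $N/M^{t-1}\to\infty$ and $N=o(M^\kappa)$, there is a random design of limited precision with $V\to v_t$ and $\max_{i\ne i'}|R_{ii'}|\to0$ in probability. Its fluctuations are asymptotically Gaussian, and it reduces $\langle\epsilon^2_{\min}\rangle$ relative to random play by the limiting factor $\Gamma=(1-1/K)/v_t$.

By (a) and (b), the optimum over weights of limited precision is of order $1+N/M^\kappa$. By (b) and (c), for $N=M^\gamma$ with noninteger $0<\gamma<\kappa$ it tends to $v_{\lceil\gamma\rceil}$. For $K\ge4$ this last statement is subject to the overlap condition, which plays the role of the exclusion of sub-groups in [3]. For $K=3$ the values are:

| $\gamma$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $>4$ |
|---|---|---|---|---|---|
| optimal $V$ | 0.309 | 0.207 | 0.165 | 0.141 | $\infty$ |
| gain $(2/3)/V$ | 2.16 | 3.22 | 4.05 | 4.74 | 0 |

## III. THE RESPONSE TO AN UNBALANCED HISTORY

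Let state $\rho$ have frequency $(1+\zeta_\rho)/K$, with $\zeta\in E$. A normalized player whose weights sum to $\sqrt K\beta$ will be compared with the Gaussian response
$$\tilde P(\beta,\zeta)=\langle G(X)\rangle,\qquad X\sim\mathcal N\big(\beta\zeta,\ I+\operatorname{diag}\zeta-\zeta\zeta^T/K\big).\tag{2}$$
Adding an independent $\mathcal N(0,1/K)$ variable to $\beta$ removes the last term of the covariance. Call the resulting response $P$.

The Taylor terms $P^{(d)},\tilde P^{(d)}$ of degree $d$ in $\zeta$ are polynomials of degree $d$ in $\beta$. Their leading coefficient is $(\zeta\cdot\nabla)^d\Psi(0)/d!\not\equiv0$. A *moment functional* is a linear functional $\mathcal L$ on polynomials in $\beta$ with $\mathcal L1=1$. It need not be positive.

**Lemma.** *No moment functional annihilates $P^{(1)},\dots,P^{(\kappa)}$. There is one which annihilates $P^{(1)},\dots,P^{(\kappa-1)}$ and has $\mathcal L\beta^2-(\mathcal L\beta)^2>-1/(2K)$.*

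Gaussian convolution is invertible on polynomials. The lemma therefore holds for $\tilde P$ as well, with a variance exceeding $+1/(2K)$. The rest of this section is its proof. We write $\varphi,\Phi$ for the standard normal density and distribution function.

### A. Three states

Here $P_1+1/3=\Phi_2(\beta\alpha_2,\beta\alpha_3;R)$ is a bivariate normal probability, with
$$\alpha_\rho=\frac{\zeta_1-\zeta_\rho}{\sqrt{2+\zeta_1+\zeta_\rho}},\qquad R=\frac{1+\zeta_1}{\sqrt{(2+\zeta_1+\zeta_2)(2+\zeta_1+\zeta_3)}} .$$
We expand it using $\Phi_2(0,0;R)=\frac14+\frac{\arcsin R}{2\pi}$ and $\partial_y\Phi_2(y,y';R)=\varphi(y)\Phi\big((y'-Ry)/\sqrt{1-R^2}\big)$.

Put $n_d=\mathcal L\beta^d$ for even $d$ and $n_d=\sqrt{2\pi}\,\mathcal L\beta^d$ for odd $d$. On the line $\zeta=(2\theta,-\theta,-\theta)$, through fourth order,
$$\begin{aligned}2\pi\mathcal LP_1={}&\tfrac{\sqrt3}2\big(\theta-\tfrac{\theta^2}4+\tfrac{\theta^3}4-\tfrac{3\theta^4}{32}\big)+\tfrac{3n_1}{\sqrt2}\big(\theta-\tfrac{\theta^2}4+\tfrac{3\theta^3}{32}-\tfrac{5\theta^4}{128}\big)\\&+\tfrac{3\sqrt3}2n_2\big(\theta^2+O(\theta^3)\big)-\tfrac{9n_3}{4\sqrt2}\big(\theta^3-\tfrac{3\theta^4}4\big)-\tfrac{15\sqrt3}8n_4\theta^4 .\end{aligned}$$
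The four orders vanish successively if and only if
$$n_1=-1/\sqrt6,\qquad n_2=0,\qquad n_3=5\sqrt6/144,\qquad n_4=1/60 .$$
On the line $\zeta=(0,\theta,-\theta)$, with $n_2=0$,
$$2\pi\mathcal LP_1=\tfrac1{\sqrt3}\big(\tfrac{\theta^2}8+\tfrac{5\theta^4}{192}\big)+\tfrac{n_1}{\sqrt2}\big(\tfrac{\theta^2}4+\tfrac{5\theta^4}{128}\big)-\tfrac{n_3}{16\sqrt2}\theta^4+\tfrac{\sqrt3}8n_4\theta^4 .$$
The same $n_1,n_3$ now force $n_4=0$, a contradiction.

By permutation symmetry, the terms of degrees 1, 2 and 3 are multiples of $\zeta_\rho$, $\zeta_\rho^2-|\zeta|^2/3$ and $\zeta_\rho|\zeta|^2$. They vanish everywhere once they vanish on the first line. The corresponding variance is $-1/(12\pi)>-1/6$.

### B. Four or more states

For a real variable $y$, put $\lambda=\varphi/\Phi$, $s=y+\lambda$ and $q=\beta+y/2$. Then $\lambda'=-\lambda s$ and $s'=1+sy-s^2$. The coefficients $\ell_k$ of $\theta^k$ in $\log\Phi\big((y-\beta\theta)/\sqrt{1+\theta}\big)$ are given by
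$$\frac{\ell_1}\lambda=-q,\qquad\frac{\ell_2}\lambda=\frac q2+\frac y8-\frac{sq^2}2,\qquad\frac{\ell_3}\lambda=-\frac{3q+y}8+sq\Big(\frac q2+\frac y8\Big)-\frac{(s^2-s')q^3}6 .$$
With $p_k=\sum_\rho\zeta_\rho^k$, independence of the fields gives, through third order,
$$P_1+\frac1K=\int\Phi^K(1+p_2\ell_2+p_3\ell_3)(\lambda+\zeta_1\ell_1'+\zeta_1^2\ell_2'+\zeta_1^3\ell_3')\,dy .\tag{3}$$

Let $\nu_a$ be the probability law with density proportional to $\varphi^a\Phi^{K-a}$, and let $m_a$ be its mean. Write $m=m_2$ and $\Delta=y-m$. Let $u,u_4$ be the averages of $\Delta^2,\Delta^4$ under $\nu_2$, and $z,z_4$ their averages under $\nu_3$. Square brackets denote the $\nu_2$ average combined with $\mathcal L$. For a polynomial $p$, integration by parts gives
$$\nu_a(ayp-p')=a\,m_a\,\nu_{a+1}(p),\tag{4}$$
$$(K-2)[sp]=[Kyp-p'],\qquad(K-3)[s^2p]=[(K-1)syp-sp'-p].\tag{5}$$
In particular, Eq. (4) yields
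$$m-m_3=\frac{1/2-u}m,\qquad[\Delta^3]=m(z-u),\qquad[\Delta^5]=m(z_4-u_4+2z-2u).\tag{6}$$

For $K\ge4$ the functions $\zeta_1,p_2,p_3$ are algebraically independent on $E$. The coefficients of $\zeta_1,\zeta_1^2,\zeta_1^3,\zeta_1p_2$ in Eq. (3) must therefore vanish separately. Since $\int\Phi^K\ell_k'=-K\int\Phi^K\lambda\ell_k$, the four conditions become, with $T=[syq]$,
$$[q]=0,\quad[sq^2]=\frac m4,\quad[(s^2-s')q^3]=\frac{3T}4,\quad[s^2q^3]=\frac{m+T}4 .\tag{7}$$

Write $q=r+\Delta/2$, with $r=\beta+m/2$. The first two conditions say
$$\mathcal Lr=0,\qquad4K\mathcal Lr^2=K-2-Kz .\tag{8}$$
They annihilate $P^{(1)}$ and $P^{(2)}$, since the remaining multiple of $p_2$ vanishes by $\sum_\rho P_\rho=0$. We will find $z<1$, which gives the second assertion of the lemma.

By Eq. (5), the last two conditions in Eq. (7) imply
$$8K[q^3]=(2K-1)m-4(K-2)T,\qquad8K[syq^3]=(2K+1)m+2(K-4)T .\tag{9}$$
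The free moment $\mathcal Lr^3$ cancels from the identity
$$[syq^3]-[sy][q^3]=3T\mathcal Lr^2+\tfrac18\operatorname{Cov}(sy,\Delta^3).\tag{10}$$
Equations (5) and (6) evaluate its other ingredients:
$$(K-2)[sy]=K(m^2+u)-1,\qquad2(K-2)T=m\{K(u+z)-1\},$$
$$(K-2)\operatorname{Cov}(sy,\Delta^3)=mK\{u_4+z_4+(2-u)(z-u)\}-3mz .$$
Substituting these and Eqs. (8) and (9) into Eq. (10) leaves the condition $Z_K=0$, where
$$Z_K=2(m^2-1)(1-u-z)+2z-u^2-6uz-3z^2+u_4+z_4+\frac{m^2+u-1}K+\frac3{K^2}.\tag{11}$$

### C. The constant $Z_K$ never vanishes

Let $O_n(R)$ be the probability that $n$ standard Gaussians with common correlation $R$ are all positive. Then
$$m_a=\frac{K-a}{\sqrt{2\pi a(a+1)}}\;\frac{O_{K-a-1}(1/(a+2))}{O_{K-a}(1/(a+1))},\qquad m_K=0,$$
and Eq. (4) generates the higher moments. For $n\le3$ one has $O_n=2^{-n}\{1+n(n-1)\arcsin(R)/\pi\}$. The other values needed are classical [12]:

- $O_4,\dots,O_7$ at $R=1/3$ are 0.149738, 0.114127, 0.090117, 0.073114.
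- $O_4,O_5,O_6$ at $R=1/4$ are 0.126479, 0.090660, 0.067483.
- $O_4(1/5)=0.113013$.

They give $m=1.052$ for $K=9$, and the following table.

| $K$ | $m$ | $u$ | $z$ | $u_4$ | $z_4$ | $Z_K$ |
|---|---|---|---|---|---|---|
| 4 | 0.5356 | 0.3365 | 0.3735 | 0.3442 | 0.3955 | −0.119 |
| 5 | 0.6879 | 0.2998 | 0.3314 | 0.2748 | 0.3074 | −0.084 |
| 6 | 0.8063 | 0.2739 | 0.3018 | 0.2305 | 0.2525 | 0.016 |
| 7 | 0.9025 | 0.2544 | 0.2797 | 0.1999 | 0.2150 | 0.146 |
| 8 | 0.9831 | 0.2392 | 0.2624 | 0.1774 | 0.1879 | 0.289 |

For larger $K$ we show that the variance of $\nu_a$ does not increase with $n=K-a$. Both $s$ and $s'$ are positive, being the mean and variance of $y-\xi_1$ given $\xi_1<y$. Put $l=-\log\Phi$. Since $d\lambda/dl=s$, the function $\lambda$ is concave in $l$. It vanishes at $l=0$, so $\lambda/l$ increases with $y$.

The function $yl/\lambda$ also increases with $y$. For $y\le0$ this follows from the last statement. For $y>0$ it is the product of the increasing functions $y(1-\Phi)/\varphi$ and $-\Phi\log\Phi/(1-\Phi)$.

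Under $\nu_a$, the density of $nl$ is proportional to $e^{-nl}\varphi^{a-1}\Phi$. The derivative of $\log(\varphi^{a-1}\Phi)$ with respect to $\log l$ is $(a-1)yl/\lambda-l$, which decreases with $l$. By monotone likelihood ratios, both $nl$ and $y$ increase stochastically with $n$. Thus the curvature of the negative log density of $y$,
$$U_n=a+(nl)(\lambda/l)s,$$
increases with $n$ at each fixed quantile $p$.

The density $I_n(p)$ at that quantile vanishes at $p=0,1$ and satisfies $I_n''=-U_n/I_n$. At a positive maximum of $I_n-I_{n+1}$ the second derivative would be positive, so $I_{n+1}\ge I_n$. Distances between quantiles are integrals of $1/I_n$. They cannot increase with $n$, and neither can the variance.

At $K=8$ the variance of $\nu_3$ is $0.192$. For $K\ge9$ we therefore have $m>1$, $u\le0.24$ and, by Eq. (6), $z\le0.2+(1/2-u)^2$. Hence $3u+z<1$. Using $u_4\ge u^2$ and $z_4\ge z^2$,
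$$Z_K>2(m^2-1)(1-u-z)+2z(1-3u-z)>0 .$$
This completes the proof of the lemma.

## IV. THE CROWDED CASE

Fix the design, and rescale each player so that $w=w^0+\eta g/\sqrt M$ with $|w^0|^2+\eta^2=1$. By Eq. (1), $|w^0_j|\le\Lambda/\sqrt M$ and $\eta\ge1/\Lambda$, with $\Lambda=M^{o(1)}$. The variable $\beta=\sum_jw_j/\sqrt K$ has law $\mathcal N(\beta^0,\eta^2/K)$, where $\beta^0=\sum_jw^0_j/\sqrt K$.

For $\zeta\in E$ with $|\zeta|\le1$, let $J_d=\sum_{|S|=d}\prod_{j\in S}\zeta_{x_j}$. Its terms are orthogonal, so $\langle J_d^2\rangle\le M^d$. We claim that for $d\le4$
$$\langle FJ_d\rangle=\langle\tilde P^{(d)}(\beta,\zeta)\rangle+O\big(M^{-1/2+o(1)}(1+|\beta^0|)^d\big).\tag{12}$$

To see this, put $X=\sqrt Kh-\beta^0\mathbf 1$ and $p_\rho=(1+\zeta_\rho)/K$. Then $\langle e^{i\theta\cdot X}J_d\rangle$ is the term of degree $d$ in $\zeta$ of
$$\chi=\prod_j\sum_\rho p_\rho\exp\Big\{i\sqrt Kw^0_j(\theta_\rho-\bar\theta)-\frac{K\eta^2\theta_\rho^2}{2M}\Big\},$$
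where $\bar\theta$ is the mean of the components of $\theta$. We compare it with
$$\chi_0=\exp\{i\beta^0\zeta\cdot\theta-\tfrac12\theta^T\Sigma\theta\},\qquad\Sigma=K\operatorname{diag}p-(1-\eta^2)Kpp^T .$$
Up to multiples of $\mathbf 1$, which do not affect $G$, the function $\chi_0$ describes the Gaussian of Eq. (2) averaged over $\beta$.

For $|\theta|\le\Lambda\log M$, expanding each logarithm to second order gives $\log\chi-\log\chi_0=O(M^{-1/2+o(1)})$, also for complex $|\zeta|\le1$. The function $\chi_0$ is bounded when $|\zeta|\le(\Lambda\log M)^{-2}(1+|\beta^0|)^{-1}$. By Cauchy's estimate, the terms of degree $d$ differ by at most the error in Eq. (12).

For $|\theta|>\Lambda\log M$, each factor of $\chi$ at $\zeta=0$ has modulus at most $1-c(\log M)^2/M$. The term of degree $d$ is a sum of at most $M^d$ products, each retaining $M-d$ such factors. It is therefore smaller than any inverse power of $M$. The same holds for $\chi_0$, since $\Sigma\succeq\eta^2I$ at $\zeta=0$.

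Now cut $G$ off at $|X|=\log M$ and convolve it with a smooth bump of width $M^{-10}$. The Fourier transform of the result is bounded by $C(\log M)^K$ and has polynomial $L^1$ norm. Fourier inversion gives the comparison (12) for this function.

It differs from $G$ only in the tail of $X$ and within $O(M^{-10})$ of a tie, an event of probability at most $M^{-10+o(1)}$. By Cauchy–Schwarz, the replacement changes $\langle FJ_d\rangle$ by at most $M^{-3+o(1)}$. The Gaussian side is treated in the same way, with $J_d$ replaced by the Taylor term of the Gaussian likelihood ratio, whose $L^2$ norm is at most $M^{o(1)}(1+|\beta^0|)^d$. This proves Eq. (12).

Let $B=\sqrt{V/N}$, and let $\mathcal L$ be the average of a function of $\beta$ over players and errors. Equation (12) gives
$$\sup_{|\zeta|\le1}|\mathcal L\tilde P^{(d)}|\le M^{d/2}B+M^{-1/2+o(1)}\mathcal L(1+|\beta|)^d .\tag{13}$$
The leading coefficient in $\beta$ is nonzero, so $\mathcal L\beta^d\le C(1+M^{d/2}B)$ for $d=2,4$.

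We may assume $B\le M^{-\kappa/2}$. For $\kappa=4$ this gives $\mathcal L\beta^4=O(1)$. For $\kappa=3$ it gives $\mathcal L\beta^2=O(1)$ and $\mathcal L\beta^4=O(M^{1/2})$, hence $\mathcal L|\beta|^3=O(M^{1/4})$. In both cases the last term of Eq. (13) tends to zero for $d\le\kappa$.

As $\mathcal L$ ranges over all moment functionals, $(\mathcal L\tilde P^{(1)},\dots,\mathcal L\tilde P^{(\kappa)})$ ranges over a finite-dimensional affine space. By the lemma, this space has positive distance from zero. Therefore $M^{\kappa/2}B\ge c$, which is the lower bound in (a).

## V. THE UNCROWDED CASE

We turn to (b). Normalize the $w_i$, and pass to a subsequence with bounded $V$. A Gaussian approximation for each pair of players is insufficient, since there are $N^2$ error terms. We approximate each player in trace norm instead.

The vector $\psi(x_j)=\sqrt K(e_{x_j}-\mathbf 1/K)$ has unit covariance on $E$. For distinct indices define
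$$B^i_d(j_1,\dots,j_d)=\frac{H_d\cdot\langle F_i\otimes\psi(x_{j_1})\otimes\dots\otimes\psi(x_{j_d})\rangle}{|H_d|^2},$$
and set entries with repeated indices to zero. With $B_d=\sum_iB_d^i$, Bessel's inequality gives
$$NV\ge\sum_da_d\|B_d\|_2^2 .\tag{14}$$

Let $A_d=\sum_iw_i^{\otimes d}$, and let $\mathcal O$ erase entries with repeated indices. For fixed $1\le k<d$ we regard tensors as $M^k\times M^{d-k}$ matrices. Their trace, Euclidean and operator norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$.

### A. One player

We show that, uniformly as $\delta\to0$,
$$\|B_d^i-\mathcal Ow_i^{\otimes d}\|_1\to0 .\tag{15}$$

Put $X=\sum_jw_{ij}\psi(x_j)$ and take a unit vector $\theta\in E$. The second power sum of the numbers $w_{ij}\theta\cdot\psi(x_j)$ tends to 1, and the higher ones to 0, in every $L^p$. By Newton's identities, their $d$th elementary symmetric polynomial is $\mathrm{He}_d(\theta\cdot X)/d!+o(1)$, where $\mathrm{He}_d$ is the Hermite polynomial. By the central limit theorem, the Hermite series of $G$ through order $D$, evaluated at $X$, approximates $F_i$ with limiting squared error $\sum_{d>D}a_d$. Polarizing in $\theta$ and letting $D\to\infty$ proves Eq. (15) for the norm $\|\cdot\|_2$.

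To improve the norm, fix a set $J$ of inputs, and keep only entries whose row indices lie in $J$ and whose column indices lie outside it. Averaging over uniform $J$ recovers $2^{-d}$ times the matrix in Eq. (15), so it suffices to treat each $J$.

The event that the player selects a given state is an intersection of $K-1$ comparisons $U(x_J)>U'(x_{J^c})$. Small shifts and independent noise on each side account for ties and make all laws continuous without changing the event. Apply to $U$ and $U'$ the average of their distribution functions. Both then have density at most 2 on $[0,1]$.

Split each comparison according to the first binary digit at which the two sides differ. For fixed digit positions with maximum $\ell$, the event is a union of rectangles with disjoint row sets and disjoint column sets. Their sides have probabilities $p_b,p'_b\le2^{1-\ell}$.

Polynomials of bounded degree in the inputs have $L^4$ norm at most $C$ times their $L^2$ norm [13]. By Hölder's inequality, a fixed-degree part of the indicator of an event of probability $p$ then has $L^2$ norm at most $Cp^{3/4}$. Each rectangle contributes a matrix of bounded rank, and the total trace norm is at most
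$$C\sum_b(p_bp_b')^{3/4}\le C2^{-\ell/2}\sum_b\sqrt{p_bp'_b}\le C2^{-\ell/2}.$$

There are at most $\ell^{K-1}$ choices of digit positions with maximum $\ell$. Apart from an arbitrarily small error in trace norm, the restriction of $B^i_d$ therefore has bounded rank. The restriction of $\mathcal Ow_i^{\otimes d}$ has rank at most one. Finally, a matrix $Y$ within trace distance $\omega$ of rank $r$ satisfies $\|Y\|_1\le\sqrt r\|Y\|_2+\omega$. This proves Eq. (15).

### B. Repeated indices

Let $N\mu_k(r)$ be the sum of the $\lfloor r\rfloor$ largest eigenvalues of the square matrix $A_{2k}$, which is positive semidefinite with trace $N$. If $\|T\|_\infty\le1$ and $\|T\|_2^2\le r$, then for every $\omega>0$
$$|T\cdot(B_d-A_d)|\le CN\Big(o(1)+\sqrt\omega+\sqrt{\mu_{k-1}(r\delta/\omega)}\Big).\tag{16}$$

By Eq. (15), only $A_d-\mathcal OA_d$ needs attention. Erasing repetitions within the row indices, or within the column indices, costs $O(N\sqrt\delta)$ in trace norm.

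The mask which keeps entries where one specified row index equals one specified column index contracts all three norms, being an average of multiplications by diagonal sign matrices. By inclusion–exclusion it suffices to treat one such mask, with the others moved onto $T$. It turns $A_d$ into $YY'^T$, where the columns of $Y$ and $Y'$ are
$$w_{ij}\,e_j\otimes w_i^{\otimes(k-1)}\quad\text{and}\quad w_{ij}\,e_j\otimes w_i^{\otimes(d-k-1)} .$$
Here $\|Y'\|_2^2=N$ and $YY^T\preceq\delta\,I\otimes A_{2k-2}$.

Split $Y$ according to whether the eigenvalue of $A_{2k-2}$ exceeds $\omega N/(r\delta)$. At most $r\delta/\omega$ eigenvalues do, so the upper part has squared Euclidean norm at most $N\mu_{k-1}(r\delta/\omega)$. The lower part has squared operator norm at most $\omega N/r$. The inequality $|T\cdot YY'^T|\le\|T^TY\|_2\sqrt N$ gives Eq. (16).

It follows by induction on $k$ that
$$\mu_k(r)\to0\quad\text{whenever } r=o(N)\text{ and }r\delta^k\to0 .\tag{17}$$
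For $k=0$ this holds because $r\to0$. For $k\ge1$, let $T$ project on the $\lfloor r\rfloor$ leading eigenvectors of $A_{2k}$, and let $\omega\to0$ slowly. Equations (14) and (16) give
$$N\mu_k(r)\le T\cdot B_{2k}+o(N)\le\sqrt{rNV/a_{2k}}+o(N)=o(N).$$

### C. The bound

Take $k=t$. Let $\Pi$ project on the eigenvalues of $A_{2t}$ which are at most $L$, and put $u_i=\Pi w_i^{\otimes t}$. Then $N^{-1}\sum|u_i|^2\ge1-\mu_t(N/L)$. By Eq. (17) and a diagonal argument, $\limsup\mu_t(N/L)\to0$ as $L\to\infty$.

For $d\ge2t$ use the test matrix
$$T_d=\sum_iu_i\otimes u_i\otimes w_i^{\otimes(d-2t)} .$$
It is an orthogonal projection of $A_d$, so $T_d\cdot A_d=\|T_d\|_2^2$. The Gram matrix of the $u_i$ has operator norm at most $L$, and so does its entrywise product with a correlation matrix. Hence $\|T_d\|_\infty\le L$ and $\|T_d\|_2^2\le L^2N$.

Since $N\delta^t\to0$, Eqs. (16) and (17) give
$$\|B_d\|_2^2\ge2T_d\cdot B_d-\|T_d\|_2^2=\|T_d\|_2^2-o(N).$$
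For fixed $D$ and $L$, Eq. (14) becomes
$$V\ge\frac1N\sum_{i,i'}(u_i\cdot u_{i'})^2\sum_{d=2t}^Da_dR_{ii'}^{\,d-2t}-o(1).\tag{18}$$

The inner sum is nonnegative if $R_{ii'}\ge-o(1)$, because $a_{2t}>0$. It is always nonnegative if only even $d$ are retained in Eq. (14). For $K=3$ one has [14]
$$\sum_{d\ge1}a_dR^d=\frac3{4\pi^2}\{\arccos^2(-R)-\arccos^2(R/2)\},$$
and therefore
$$a_d=\frac{3\{1-(-1/2)^d\}}{2\pi^2d}\int_0^{\pi/2}\sin^{d-1}\theta\,d\theta .$$
Thus $a_d>a_{d+1}$ for even $d$, and for odd $D$ the inner sum is positive on all of $[-1,1]$.

In each case we keep only the terms $i=i'$ and use $N^{-1}\sum|u_i|^4\ge(N^{-1}\sum|u_i|^2)^2$. Letting $L,D\to\infty$ proves (b).

## VI. THE WEIGHTS WHICH REACH THE BOUNDS

Fix $0<\eta\le1/2$; constants may now depend on $\eta$. Take
$$w_{ij}=\sqrt{1-\eta^2}\,\frac{s_{ij}-\bar s_i}{\sqrt M}+\frac{b_i}M+\frac{\eta g_{ij}}{\sqrt M}.\tag{19}$$
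Each $s_i$ is a uniform sign vector, $\bar s_i$ is the mean of its entries, and the $b_i$ are independent copies of a bounded variable $b$. These weights have limited precision.

Condition on $x$, with frequencies $\tau_\rho=(1+\zeta_\rho)/K$. We may assume all $\tau_\rho\ge1/(2K)$, since other inputs contribute $O(Ne^{-cM})$ to $V$. The average of $F_i$ over $b_i$ and $g_i$ is
$$f(s)=\Theta(u),\qquad u_\rho=M^{-1/2}\sum_{j:x_j=\rho}s_j .$$
The Gaussian errors make $\Theta$ smooth, with bounded derivatives of every order.

Write $f=\sum_S\hat f(S)\prod_{j\in S}s_j$ and $W_d=\sum_{|S|=d}|\hat f(S)|^2$. Discrete derivatives of order $k$ are $O(M^{-k/2})$, so Parseval's identity gives
$$\sum_dd^kW_d\le C_k .\tag{20}$$
For fixed $d$, the quantity $M^{d/2}\hat f(S)$ is, up to $o(1)$, the average of the corresponding derivative of $\Theta$. As $\zeta\to0$, the central limit theorem identifies its limit as an entry of $\{K(1-\eta^2)\}^{d/2}H_d$. Hence
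$$W_d\to(1-\eta^2)^da_d .\tag{21}$$

### A. Removing the bias

If the signs were Gaussian, $\hat f(\emptyset)$ would be $\langle\tilde P(\beta,\zeta)\rangle$ with $\beta=(b+\eta\xi_1)/\sqrt K$. The variance required by the lemma exceeds $1/(2K)>\eta^2/K$. A two-point law can have any mean, positive variance and third moment. We may thus choose $b$ so that this response is $O(|\zeta|^\kappa)$.

Replacing one Gaussian by a sign changes the average by $-\langle\partial_\rho^4\Theta\rangle/(12M^2)+O(M^{-3})$. By the same replacement argument, this average of $\partial_\rho^4\Theta$ is within $O(1/M)$ of its Gaussian value. The total correction is therefore $U(\zeta)/M+O(M^{-2})$, where $U$ is smooth, takes values in $E$, and commutes with permutations.

By symmetry, $U$ is a multiple of $\zeta$ plus $O(|\zeta|^2)$. A shift of $b$ of order $1/M$ cancels the linear term, because $H_1\ne0$. After the shift,
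$$|\hat f(\emptyset)|\le C\big(|\zeta|^\kappa+|\zeta|^2/M+M^{-2}\big),\qquad\langle|\hat f(\emptyset)|^2\rangle_x=O(M^{-\kappa}).\tag{22}$$
With independent sign vectors and $\eta=1/2$ we get $V\le1+CN/M^\kappa$. This completes (a).

### B. Correlating the signs

For a nonzero element $z$ of a binary field $\mathbb F_q$, put $\pi_k(z)=(z,z^3,\dots,z^{2k-1})$. We use two standard facts:

- Any set of at most $2k$ of these vectors is linearly independent over $\mathbb F_2$ (the BCH bound [9]).
- A polynomial $p$ of odd degree $e$ has $|\sum_{z\in\mathbb F_q}(-1)^{\operatorname{Tr}p(z)}|\le(e-1)\sqrt q$ (Weil's bound [15]).

Take $M<q\le2M$ and random distinct $z_1,\dots,z_M\in\mathbb F_q^*$. Following [10], split a second binary field $\mathbb F_Q$, without its zero, into two classes according to $\operatorname{Tr}z^{4t-1}$. Draw $\alpha_j$ from the first class and $\alpha'_j$ from the second, independently. Define the binary vectors
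$$k_j=\big(\pi_{t-1}(z_j),\ \pi_{2t-1}(\alpha_j)+\pi_{2t-1}(\alpha_j')\big).$$

No nonempty set of fewer than $2t$ of them sums to zero. The first block excludes sizes up to $2t-2$. For size $2t-1$, some element of the first class occurs an odd number of times, and the BCH bound applies to the second block.

There are $n=q^{t-1}Q^{2t-1}$ binary vectors $y$ of the same length. Put $c^y_j=(-1)^{y\cdot k_j}$ and $R_y=M^{-1}\sum_jc_j^y$. By Weil's bound, the expectation of $R_y$ is $O(M^{-1/2})$ if the first block of $y$ is nonzero. For the other $Q^{2t-1}-1$ nonzero $y$ it is $O(1/Q)$, with one factor $Q^{-1/2}$ from each class. By Hoeffding's inequality, the fluctuations are $O(M^{-1/2})$ in $L^{2t}$. We can therefore fix a choice with
$$\sum_{y\ne0}R_y^{2t}\le C(Q^{-1}+nM^{-t}).\tag{23}$$

Let $Q\to\infty$ so slowly that $n=o(N)$ and $n=o(M^t)$. Divide the players into batches of size $n$. Each batch draws an independent uniform $s$, and its member $y$ uses the signs $s_jc_j^y$. The $o(N)$ remaining players use independent signs. Equation (23) and a union bound show that the largest overlap tends to zero in probability.

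### C. The fluctuations

Let $r_y$ be the largest absolute average of $c^y$ over the $K$ sets $\{j:x_j=\rho\}$. By Hoeffding's inequality and Eq. (23),
$$e(x)=\sum_{y\ne0}(r_y^{2t}+M^{-t})\to0\quad\text{in mean.}$$

For $p$ signs $c_j$ with mean $r$ one has $|\prod(1+\theta c_j)|\le\exp(p|r\theta|+p|\theta|^2/2)$. Apply Cauchy's estimate at $|\theta|=(k/p)/(|r|+\sqrt{k/p})$. It bounds the average of $\prod_{j\in S}c_j$ over sets of size $k$ by $\{e^{3/2}(|r|+\sqrt{k/p})\}^k$ in absolute value.

The coefficient $\hat f(S)$ depends only on how many indices of each state $S$ contains. Among sets with these numbers fixed and total size $d\ge2t$, the average of $\prod_{j\in S}c_j^y$ is therefore bounded by
$$\min\big(1,\{C(r_y+\sqrt{d/M})\}^d\big)\le C\{r_y^{2t}+(d/M)^t\}.$$

The centered sum of $f$ over a batch is
$$Y=n\sum_{S\ne\emptyset,\ \sum_Sk_j=0}\hat f(S)\prod_{j\in S}s_j ,$$
and contains no degree below $2t$. For $D\ge2t$, Eq. (20) shows that its part of degree at least $D$ satisfies
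$$\frac{\langle|Y_{\ge D}|^2\rangle}n=\sum_y\sum_{|S|\ge D}|\hat f(S)|^2\prod_{j\in S}c^y_j=\sum_{d\ge D}W_d+O(e(x)).\tag{24}$$

Given the signs, the residuals $F_i-f(s_i)$ are independent and centered. Their mean square is $1-1/K-\sum_dW_d$. For $N=o(M^\kappa)$, Eqs. (21), (22) and (24) therefore give
$$V\to v(\eta)=1-\frac1K-\sum_{d=1}^{2t-1}(1-\eta^2)^da_d .\tag{25}$$

The same calculation applies to every linear projection of $F_i$. The limiting conditional covariance commutes with permutations, so it is $v(\eta)/(K-1)$ times the identity on $E$.

By Eqs. (20) and (24), the degrees above $D$ contribute $O(1/D+e(x))$ per player. The lower degrees of $Y$ have fourth moment $O(n^2)$ by [13], and so does the sum of the residuals in a batch. The batches, independent given $x$, thus satisfy Lindeberg's condition in probability. Hence $\epsilon$ converges to a Gaussian together with its second moment, and $\langle\epsilon_{\min}^2\rangle$ tends to $v(\eta)/(1-1/K)$ times its limit for random play. Letting $\eta\to0$ slowly proves (c).

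## VII. SUMMARY AND OUTLOOK

For perceptrons of limited precision on random histories, a short memory permits better coordination than the simplex, up to $N=o(M^3)$ for $K\ge4$ and $N=o(M^4)$ for $K=3$. Far beyond these scales, every design is worse than random play by a diverging factor. Three questions remain.

The first concerns the assumptions. Some restriction on the weights is needed. For $K=3$, take the exact vector $w_j=3^{-j}$, its negative, and the vector with only the first sign reversed. They select three different states on every nonconstant history. It is not proved here that (a) survives for exact weights with $\delta=M^{-1+o(1)}$, or that the overlap condition in (b) can be removed for $K\ge4$.

The second concerns the score. For $\langle\epsilon^2_{\min}\rangle$ we have found the optimal order and an attainable constant, while the sharp lower bound is for $V$.

The third concerns the dynamics. The Hebbian rule of [3] moves all players by a common vector, so it cannot create the differences between weights used in Section VI. Whether another local rule can learn them is open.
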